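\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Js}{\mathcal{J}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Three Regimes of Generalization for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how the generalization gap of message passing graph neural networks (GNNs) with bounded spectral norms depends on the embedding dimension $r$. Existing Rademacher and PAC-Bayes bounds for this class are at least of order $r/\sqrt m$ on $m$ samples. We prove that tanh networks of depth $L$, at a fixed margin, have three regimes. If a layer is contractive, the gap is $\tilde O(1/\sqrt m)$, whatever the dimension and depth. If it is non-expansive, the gap is $\tilde O(\mathrm{poly}(L)\sqrt{r/m})$. If it is expansive, the gap is $O(r\sqrt{L/m})$. Explicit constructions show that all three powers of $r$ are optimal, and that the last bound is optimal up to a constant. The upper bounds hold for all coordinatewise Lipschitz activations that are smooth near the origin.
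\end{abstract}

\section{Introduction}

A message passing GNN embeds each node of a graph in $\mathbb{R}^r$ by combining, $L$ times over, the features of the node with the embeddings of its neighbors. The first data dependent guarantee for such networks is due to \citet{GJJ2020}. Their Rademacher bound is governed by the Lipschitz constant $\tau$ of one layer. It grows like $r$ when $\tau<1$, and like $r^{3/2}\sqrt L$ for deep networks with $\tau>1$. The later PAC-Bayes bounds of \citet{LUZ2021} and \citet{JLSZ2023} contain $\sqrt r$ times the Frobenius norm of the weights, which is again of order $r$ when only spectral norms are bounded.\\

\noindent All these guarantees therefore ask for at least as many samples as there are weights. We show that this demand is justified for deep expansive networks, and that it can be far too pessimistic otherwise.\\

\noindent\textbf{Our contributions.}
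(1) For activations that are smooth near the origin, we prove a margin bound that involves neither the dimension nor any Frobenius norm. It applies at every fixed depth, and uniformly in the depth when $\tau<1$.\\

\noindent (2) For the same activations, we reduce the factor $r$ in the Rademacher bound to $\sqrt r$. When $\tau=1$, the cost is only polynomial in the depth.\\

\noindent (3) We give matching lower bounds for tanh networks on undirected graphs of any degree. With a constant margin, they shatter $\Omega(r)$ graphs when $\tau=1$ and the depth is polylogarithmic in $r$. For every $\tau>1$, they shatter $\Omega(r^2L)$ graphs. The latter matches an upper bound that needs no smoothness, and that improves the bound of \citet{GJJ2020} by a factor $\sqrt r$.\\

\noindent Section~\ref{Related} reviews earlier work, and section~\ref{Prelim} fixes the model. Section~\ref{Limits} describes the constructions. Section~\ref{Bounds} states the main results, Propositions~\ref{Main} and~\ref{Three}, and explains the analysis. Complete proofs are in the Supplementary material.

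\section{Related Work}\label{Related}

\noindent\textbf{Generalization of GNNs}. \citet{VJLM2025} survey the area. We use the model of \citet{GJJ2020} and their reduction from graphs to trees. \citet{LUZ2021} analyzed the same update by PAC-Bayes methods, and \citet{JLSZ2023} replaced the maximum degree by the norm of the diffusion matrix. For ReLU graph convolutional networks, \citet{Yi2026} states a bound, obtained through a first-order expansion in the weights, that has no explicit width factor but retains the Frobenius norms. Counting parameters so that norms appear only inside a logarithm is a standard device \citep{LS2020,KSG2024}. We claim no new technique for the part of our result that uses it, Proposition~\ref{Main}(a).\\

\noindent\textbf{Dependence on width}. Consider feedforward networks of width $r$ with bounded spectral norms and squared Frobenius norms at most $s$. At fixed depth and accuracy, \citet{DG2019} obtained sample complexity $\tilde O(rs)$ for smooth activations and inputs in a cube. Recently, \citet{Shamir2026} obtained $\tilde O(s^2)$ for all coordinatewise Lipschitz activations and inputs in the unit ball. Both are quadratic in $r$ if only spectral norms are bounded. \citet{VSS2022} discovered that spectral norms alone can suffice. They proved this for one hidden layer with an activation whose Taylor series converges on the whole range, and for deep networks with power activations. Neither case includes deep tanh networks. \citet{MS2023} also exploited smoothness for one hidden layer. Our analysis borrows two further ideas: building covers from the mistake bound of an online algorithm \citep{Zhang2002}, and proving generalization through a compressed network \citep{AGNZ2018}.\\

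\noindent\textbf{Lower bounds}. \citet{MGTG2023} related the VC dimension of GNNs to the Weisfeiler-Lehman test. For recurrent sigmoidal networks, \citet{KS1998} proved a VC lower bound of order (number of weights) $\times$ (sequence length), and \citet{FA2023} extended it to the ramp loss. These results do not constrain spectral norms. From this line of work we take the idea of storing many bits in one weight and reading them with a chaotic map.

\section{Preliminaries}\label{Prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ without a subscript denotes absolute constants.\\

\noindent Input graphs $G=(V,E)$ have any finite size, degrees at most $d\ge1$, and features $x_v\in\mathbb{R}^r$ with $\|x_v\|\le B_x$. Following \citet{GJJ2020}, the network starts from $h_v^0=0$ and computes
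\begin{equation}\label{model}
h_v^\ell=\phi\Big(W_1x_v+W_2\,\rho\Big(\sum_{u\in N(v)}g(h_u^{\ell-1})\Big)\Big),\qquad
f(G)=\frac1{|V|}\sum_{v\in V}\psi(\beta^\top h_v^L).
\end{equation}
Here $N(v)$ is the set of neighbors of $v$, and $\psi$ is the logistic sigmoid. The fixed maps $\phi,\rho,g:\mathbb{R}^r\to\mathbb{R}^r$ vanish at $0$ and have Lipschitz constants $C_\phi,C_\rho,C_g$. The class $\Fs$ consists of all $f$ with $\|W_1\|\le B_1$, $\|W_2\|\le B_2$ and $\|\beta\|\le B_\beta$. All these constants are positive. For $s\ge1$, the subclass $\Fs_s$ is defined by $\|W_1/B_1\|_F^2+\|W_2/B_2\|_F^2\le s$, so that $\Fs=\Fs_{2r}$. Put
\[
\tau=C_\phi C_\rho C_gB_2d,\qquad M_\ell=\sum_{k=0}^{\ell-1}\tau^k,\qquad M=M_L,\qquad A=B_\beta C_\phi B_1B_x .
\]
Thus $\tau$ is $d$ times the percolation complexity of \citet{GJJ2020}.

\begin{definition}\rm
The activations are {\em regular} if each $\chi\in\{\phi,g,\rho\}$ applies one scalar function, also denoted $\chi$, to every coordinate, and there are $a_\chi\in[-1,1]$ and $\kappa_\chi\ge0$ such that
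\[
\Big|\frac{\chi(s)-\chi(t)}{C_\chi(s-t)}-a_\chi\Big|\le\kappa_\chi(|s|+|t|)\qquad\text{for all }s\ne t.
\]
We then set $\kappa=B_1B_x(\kappa_\phi+C_\phi\kappa_g+dC_\phi C_g\kappa_\rho)$.
\end{definition}

\noindent A Lipschitz function satisfies this condition as soon as it has a Lipschitz derivative in some neighborhood of $0$. Examples are tanh, hard tanh, ELU, GELU and SiLU. ReLU is not regular. The {\em tanh class} is the case where $\phi=\tanh$, both $\rho$ and $g$ are the identity, $B_1=B_x=B_\beta=1$ and $B_2=\tau/d$. It has $A=\kappa=1$.\\

\noindent The margin of $f$ on a graph with label $y\in\{0,1\}$ is $p_f(G,y)=(2y-1)(2f(G)-1)$. Fix $\gamma\in(0,1]$. Let $\err(f)=\mathbb{P}(p_f\le0)$, and let $\herr_\gamma(f)$ be the fraction of $m$ i.i.d.\ examples on which $p_f<\gamma$. The worst-case generalization gap is
\[
\Gap_m=\sup_{\text{distributions}}\ \E\sup_{f\in\Fs}\big(\err(f)-\herr_\gamma(f)\big).
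\]
Let $\Js_\gamma$ be the class of ramp losses $\min\{1,\max\{0,1-p_f/\gamma\}\}$, $f\in\Fs$. The empirical Rademacher complexity of a class $\mathcal H$ on a sample $\xi_1,\dots,\xi_m$ is $\Rad(\mathcal H)=\E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_j\sigma_jh(\xi_j)$, with independent uniform signs $\sigma_j$. We use three standard facts.

\begin{lemma}[see \citealp{MRT2012,BFT2017}]\label{Std}
{\bf (i)} If $\mathcal H$ takes values in $[0,1]$, then $\Delta=\sup_h(\E h-\frac1m\sum_jh(\xi_j))$ satisfies $\E\Delta\le2\E\Rad(\mathcal H)$. With probability at least $1-\delta$, it is at most $2\Rad(\mathcal H)+3\sqrt{\log(2/\delta)/(2m)}$.

\noindent{\bf (ii)} Composition with a $c$-Lipschitz scalar function multiplies $\Rad$ by at most $c$.

\noindent{\bf (iii)} If $\mathcal H$ takes values in $[-H,H]$ and has $\ell_\infty$ covering numbers $\mathcal N(\epsilon)$ on the sample, then
\[
\Rad(\mathcal H)\le C\epsilon_0+\frac C{\sqrt m}\int_{\epsilon_0}^H\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\qquad(0\le\epsilon_0\le H).
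\]
\end{lemma}

\noindent In particular, $\Gap_m$ is at most twice the worst-case value of $\Rad(\Js_\gamma)$.

\section{Statistical limits of GNNs}\label{Limits}

We say that $\Fs$ {\em $\gamma$-shatters} $G_1,\dots,G_K$ if, for every $\sigma\in\{\pm1\}^K$, some $f\in\Fs$ has $\sigma_i(2f(G_i)-1)\ge\gamma$ for all $i$. Shattering forces a gap by a routine argument.

\begin{lemma}\label{Shatter}
If $\Fs$ $\gamma$-shatters $K$ graphs, then $\Gap_m\ge\frac14\min\{1,\sqrt{K/m}\}$.
\end{lemma}

\noindent Our constructions use only cliques on $d+1$ nodes in which every node has the same feature vector $x$. In the tanh class, all nodes of such a clique have the same embedding, and
\begin{equation}\label{clique}
h^\ell=\tanh(W_1x+Wh^{\ell-1}),\qquad 2f(G)-1=\tanh(\beta^\top h^L/2).
\end{equation}
Here $W=dW_2$ can be any matrix of norm at most $\tau$.

\paragraph{Limits of non-expansive GNNs.}
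\begin{proposition}\label{Critical}
Let $\tau=1$. For all sufficiently large $r$, all $d\ge1$ and all $L\ge(\log_2r)^7$, the tanh class $\frac25$-shatters at least $r/6$ graphs.
\end{proposition}

\noindent We arrange the coordinates in a binary tree and store one sign at each leaf. A signal injected at a leaf would normally disperse over the tree, and a non-expansive layer cannot restore it. The feature vector therefore pushes the coordinates adjacent to one leaf-to-root path into the curved part of tanh. These coordinates damp so strongly that they reflect the signal, which then reaches the root almost intact. The mechanism is analogous to the quantum Zeno effect \citep{MS1977}.

\paragraph{Limits of expansive GNNs.}
\begin{proposition}\label{Expansive}
For every $\tau>1$ there are positive constants $\gamma_\tau,c_\tau,C_\tau$ with the following property. For all $r\ge C_\tau$, $d\ge1$ and $L\ge C_\tau\log r$, the tanh class $\gamma_\tau$-shatters at least $c_\tau r^2L$ graphs.
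\end{proposition}

\noindent Any expansion, however slight, lets a loop of constantly many coordinates implement a chaotic map. We encode $\Omega(L)$ signs in each of $\Omega(r^2)$ tiny weights. The feature vector selects one weight and scales it, and the scale determines which sign the loop displays at layer $L$.

\section{Sharper generalization bounds for GNNs}\label{Bounds}

\subsection{Scores on Computation Trees}\label{Trees}

Divide $x_v,W_1,W_2,\beta$ by $B_x,B_1,B_2,B_\beta$. In the analysis of the upper bounds, these four symbols denote the rescaled objects, which have norm at most $1$. For a tuple $z=(z_u)_u$ of at most $d$ vectors, and for a single vector $y$, define
\[
\Phi(z)=\frac{B_2}{B_1B_x}\,\rho\Big(\sum_ug(\phi(B_1B_xz_u))\Big),\qquad
\varphi(y)=\frac{\phi(B_1B_xy)}{C_\phi B_1B_x}.
\]
Both maps vanish at $0$. The map $\Phi$ is $(\tau/d)$-Lipschitz in each argument, and $\varphi$ is $1$-Lipschitz.\\

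\noindent By a {\em tree} we mean a rooted tree with features of norm at most $1$, at most $d$ children per node, and depths in $\{0,\dots,L-1\}$. A node of depth $k$ has {\em level} $L-k$. The {\em states} and the {\em score} of a tree $t$ with root $o$ are
\begin{equation}\label{state}
z_v=W_1x_v+W_2\Phi_v(z),\qquad F(t)=\beta^\top\varphi(z_o).
\end{equation}
The subscript in $\Phi_v$ means that the map is applied to the children of $v$; at a leaf the value is $0$. Since $1+\tau M_{\ell-1}=M_\ell$, induction gives
\begin{equation}\label{size}
\|\Phi_v(z)\|\le M_\ell-1\quad\text{and}\quad\|z_v\|\le M_\ell\quad\text{at level }\ell,\qquad |F(t)|\le M.
\end{equation}
Unrolling \eqref{model} at a node $v$ gives a tree $t_v$ with $\beta^\top h_v^L=AF(t_v)$ in the original scaling. Hence
\begin{equation}\label{average}
2f(G)-1=\frac1{|V|}\sum_{v\in V}\tanh\big(AF(t_v)/2\big).
\end{equation}

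\subsection{The Main Bound}

Let $J\le L$ be the least positive integer with $4AM\sum_{J\le k<L}\tau^k\le\gamma$. For regular activations, put
\[
\Lambda=A(1+\kappa)M^{9/2}\sqrt{\log(2d)}\,\log^{3/2}(em),\qquad
r_\gamma=\Big\lceil\frac{16JA^2M^4(1+2\kappa M)^{2J}}{\gamma^2}\Big\rceil .
\]
Neither quantity depends on $r$ or on the size of the graphs.

\begin{proposition}\label{Main}
{\bf (a)} For arbitrary Lipschitz activations and every sample,
\[
\Rad(\Js_\gamma)\le Cr\sqrt{\frac{\log(2+AM^2/\gamma)}m}.
\]
{\bf (b)} For regular activations and every sample,
\[
\Rad(\Js_\gamma)\le\frac{C\Lambda}\gamma\sqrt{\frac rm}.
\]
For the subclass $\Fs_s$, the same bound holds with $s$ in place of $r$.

\noindent{\bf (c)} For regular activations, with probability at least $1-\delta$, every $f\in\Fs$ satisfies
\[
\err(f)\le\herr_\gamma(f)+\frac{C\Lambda}\gamma\sqrt{\frac{r_\gamma}m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.
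\]
\end{proposition}

\noindent If $\tau<1$, then $M\le1/(1-\tau)$ and $J\le1+\log(1+4AM^2/\gamma)/\log(1/\tau)$. So $r_\gamma$ is at most a polynomial in $1/\gamma$ that depends only on $\tau$, $\kappa$ and $A$, and (c) is uniform in the depth as well. Together with section~\ref{Limits}, this gives the three regimes.

\begin{proposition}\label{Three}
Consider the tanh class. Fix $\tau>0$ and then a sufficiently small $\gamma>0$. Let $r$ be sufficiently large and $L\ge(\log_2r)^7$. For all $d$ and $m$, up to constants depending only on $\tau$ and $\gamma$,
\begin{align*}
\tau<1:&\qquad 1/\sqrt m\ \lesssim\ \Gap_m\ \lesssim\ \sqrt{\log(2d)\log^3(em)/m},\\
\tau=1:&\qquad \min\{1,\sqrt{r/m}\}\ \lesssim\ \Gap_m\ \lesssim\ L^{9/2}\sqrt{r\log(2d)\log^3(em)/m},\\
\tau>1:&\qquad \Gap_m\ \asymp\ \min\{1,r\sqrt{L/m}\}.
\end{align*}
The upper bounds hold for all $r$ and $L$.
\end{proposition}

\noindent For example, take $L=\lceil(\log_2r)^7\rceil$ and a fixed degree. The number of samples needed to make the gap a small constant is then $\Theta(1)$, $\tilde\Theta(r)$ and $\tilde\Theta(r^2)$ in the three regimes.

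\paragraph{Comparison with the earlier Rademacher bound.}
Proposition~7 of \citet{GJJ2020} has leading term $24rB_\beta Z\sqrt{3\log Q}/(\gamma\sqrt m)$. For the tanh class, $Z=1+\tau\min\{\sqrt r,M\}$, and $Q$ is polynomial in $m$, $r$ and $M$. The table lists the resulting bounds on $\sqrt m\,\Gap_m$ in the setting of Proposition~\ref{Three}, for large $m$ and without logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
$\tau$ & {\bf \citet{GJJ2020}} & {\bf Upper bound (here)} & {\bf Lower bound (here)}\\ \hline
$<1$ & $r$ & $1$ & $1$\\
$=1$ & $r\min\{L,\sqrt r\}$ & $\min\{L^{9/2}\sqrt r,\ r\}$ & $\sqrt r$\\
$>1$ & $r^{3/2}\sqrt L$ & $r\sqrt L$ & $r\sqrt L$
\end{tabular}
\end{center}

\paragraph{Comparison with Frobenius norm bounds.}
On $\Fs_s$, the bounds of \citet{LUZ2021} and \citet{JLSZ2023} scale as $\sqrt{rs/m}$. Part (b) removes $r$, and part (c) removes $s$ too. In exchange, we assume regularity and have a larger dependence on $M$, and in (c) also on $J$ and $1/\gamma$. We do not exploit the spectrum of the graph, as \citet{JLSZ2023} do.

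\paragraph{Role of regularity.}
Part (c) is false for ReLU, already when $L=1$. Indeed, Theorem~1 of \citet{VSS2022} shows that ReLU networks with one hidden layer and bounded spectral norm shatter, with a fixed margin, a number of points that tends to infinity with the dimensions.

\paragraph{Extension to feedforward networks.}
A network with layer matrices $V_1,\dots,V_L$ is a special case of \eqref{model}. Let $\rho$ and $g$ be the identity, and let the graph be one edge with the input at both ends. Split the coordinates into $L$ blocks, let $W_1$ apply $V_1$ into the first block, and put $V_2,\dots,V_L$ on the block subdiagonal of $W_2$. Part (c) then shows that spectral norms alone give width-independent margin bounds at every depth, for every regular activation.

\paragraph{Analysis.}
Part (a) comes from covering the parameters. The other parts rest on one observation. A vector of bounded norm has few large coordinates, so a regular activation is nearly linear on most of them. Put $\alpha=a_\phi a_ga_\rho$, and define the nonlinear remainders
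\[
\Psi(z)=\Phi(z)-\frac{\alpha\tau}d\sum_uz_u,\qquad \Psi^0(y)=\varphi(y)-a_\phi y.
\]
The next three lemmas assume regular activations.

\begin{lemma}\label{Secant}
Let $z_u,z_u',y,y'$ have norm at most $H$. There are diagonal matrices $D_u,D$ of spectral norm at most $1$ such that
\[
\Phi(z)-\Phi(z')=\frac\tau d\sum_uD_u(z_u-z_u'),\qquad\varphi(y)-\varphi(y')=D(y-y'),
\]
with $\|D_u-\alpha I\|_F\le2\kappa H$ and $\|D-a_\phi I\|_F\le2\kappa H$. Consequently,
\begin{align*}
\|\Psi(z)-\Psi(z')\|&\le2\tau\kappa H\max_u\|z_u-z_u'\|_\infty,&\|\Psi(z)\|&\le2\tau H,\\
\|\Psi^0(y)-\Psi^0(y')\|&\le2\kappa H\|y-y'\|_\infty,&\|\Psi^0(y)\|&\le2H.
\end{align*}
\end{lemma}

\noindent Knowing each coordinate of a state approximately is thus enough to evaluate the remainder in Euclidean norm. We absorb the linear part into an enlarged weight matrix made of powers of $W_2$, and let a perceptron learn the coordinates. Its errors are then propagated through the true network, so they grow by a factor $\tau$ per layer and no more. The list of its updates describes the scores.

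\begin{lemma}\label{Cover}
Fix trees with $n$ nodes in total, and let $0<\epsilon\le M$. On these trees, the scores of $\Fs_s$ satisfy
\[
\log\mathcal N(\epsilon)\le K\log(5nK),\qquad K=\big\lceil6144\,(1+\kappa)^2M^8s/\epsilon^2\big\rceil .
\]
\end{lemma}

\noindent This gives (b). For (c), we show that the directions to which the score is sensitive lie in one ellipsoid. The ellipsoid does not depend on the tree, and it has few long axes.

\begin{lemma}\label{Rank}
For every $(W_1,W_2,\beta)$ there is an orthogonal projection $\Pi$ of rank at most $r_\gamma$ such that passing to $(\Pi W_1,\Pi W_2,\beta)$ changes the score of every tree by at most $\gamma/(2A)$.
\end{lemma}

\subsection{Toward sharp bounds in the remaining parameters}

We have not determined the optimal power of $L$ when $\tau=1$, or the optimal power of $1/\gamma$ when $\tau<1$. The lower bounds are asymptotic in $r$, and their constants are not optimized. For ReLU, only part (a) applies, and our arguments do not decide whether $\sqrt r$ is attainable when $\tau\le1$.

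\appendix
\section{Supplementary material}
Symbols introduced inside a proof are local to that proof. We write $e_j$ for coordinate vectors.\\

\noindent\textbf{Proof of Lemma \ref{Shatter}}
\begin{proof}
Draw one of the $K$ graphs uniformly, and give it an independent uniform label. Let $X_i$ be the sum of $2y-1$ over the occurrences of $G_i$ in the sample. A network that realizes the signs $\sigma$ with margin $\gamma$ has $\err=\frac12$ and $\herr_\gamma=\frac12-\frac1{2m}\sum_i\sigma_iX_i$. Hence $\Gap_m\ge\frac K{2m}\E|X_1|$. With $\mu=m/K$, we have $\E X_1^2=\mu$ and $\E X_1^4\le\mu+3\mu^2$. H\"older's inequality gives
\[
\E|X_1|\ge\frac{(\E X_1^2)^{3/2}}{(\E X_1^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}.
\]
Thus $\Gap_m\ge1/(2\sqrt{1+3\mu})\ge\frac14\min\{1,\mu^{-1/2}\}$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{Critical}}
\begin{proof}
We make \eqref{clique} a strict contraction, and locate its fixed point by exhibiting an approximate one. Let $n$ be the largest integer with $3\cdot2^n\le r$, so that $2^n>r/6$. Put $\epsilon=n^{-9/4}$. All estimates are for $n\to\infty$, uniformly in the leaf and the signs chosen below.

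\medskip\noindent{\em The weights.} Use one {\em tree coordinate} for each node of the complete binary tree with root $o$ and $2^n$ leaves. For each leaf $i$, use one further {\em output coordinate} with basis vector $\tilde e_i$. All other coordinates get zero weights and features, and are ignored. Write $h'$ and $h''$ for the tree part and the output part of a vector $h$. Set $\beta=2^{-n/2}\sum_i\tilde e_i$ and
\[
S=\epsilon\sum_{c\text{ child of }p}(e_pe_c^\top-e_ce_p^\top)+\epsilon^2(\beta e_o^\top-e_o\beta^\top).
\]
Let $\Gamma$ be diagonal, with entries $\epsilon/n$ on tree coordinates and $\epsilon^3$ on output coordinates. Given signs $\sigma_i$ for the leaves, take
\[
W=I-\Gamma+S,\qquad W_1x=\frac12\Big(x'+\sum_i\sigma_i(\tilde e_i^\top x)e_i\Big).
\]
Clearly $\|W_1\|\le1$. The tree has degrees at most $3$, so $\|(\Gamma-S)h\|\le5\epsilon\|h'\|+2\epsilon^2\|h''\|$. Since $n\epsilon\to0$, this implies $\|(\Gamma-S)h\|^2\le h^\top\Gamma h$ for large $n$. As $S$ is skew-symmetric,
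\begin{equation}\label{contract}
\|Wh\|^2=\|h\|^2-2h^\top\Gamma h+\|(\Gamma-S)h\|^2\le(1-\epsilon^3)\|h\|^2.
\end{equation}

\noindent{\em Approximate fixed points.} Let $\omega(t)=\operatorname{artanh}t-t$, applied coordinatewise. This function is odd and increasing, with $\omega'(t)\ge t^2$, and $\omega(t)=O(|t|^3)$ near $0$. By \eqref{contract}, the iteration \eqref{clique} has a unique fixed point $h$, and it solves $\omega(h)+(\Gamma-S)h=W_1x$. For any $h^*$ with entries in $(-1,1)$, put
\[
\varrho=\omega(h^*)+(\Gamma-S)h^*-W_1x,\qquad\delta=h^*-h.
\]
Monotonicity of $\omega$ gives $\delta^\top\Gamma\delta\le\delta^\top\varrho$. By Cauchy-Schwarz, $\delta^\top\Gamma\delta\le\varrho^\top\Gamma^{-1}\varrho$. Since $\Gamma\succeq\epsilon^3I$,
\begin{equation}\label{residual}
\|h^*-h\|^2\le n\epsilon^{-4}\|\varrho'\|^2+\epsilon^{-6}\|\varrho''\|^2.
\end{equation}

\noindent{\em The features.} Fix a leaf $i$. Let $o=p_0,p_1,\dots,p_n=i$ be the path to it, and let $q_k$ be the sibling of $p_k$. Define $u_{-1}=u_0=1$ and $u_{k+1}=u_{k-1}+u_k/n$. Then $1\le u_k\le(1+1/n)^k\le4$ for $0\le k\le n+1$. Let $u=\beta+\epsilon\sum_{k=0}^nu_ke_{p_k}$. In $(\Gamma-S)u$, the output part is $\epsilon^3\beta-\epsilon^3u_0\beta=0$. The entry at $p_k$, $k<n$, is $\epsilon^2(u_k/n-u_{k+1}+u_{k-1})=0$. What remains is
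\begin{equation}\label{wave}
(\Gamma-S)u=\epsilon^2u_{n+1}e_i+\epsilon^2\sum_{k=1}^nu_{k-1}e_{q_k}.
\end{equation}
Put $b=n^{-1/2}$, $\bar h=b\sum_ke_{q_k}$ and $\bar y=\omega(\bar h)+(\Gamma-S)\bar h$. The vector $\bar y$ is supported on tree coordinates and has norm $O(1/n)$. The $i$th clique gets the feature vector
\[
x=2\bar y+2\epsilon^2u_{n+1}\tilde e_i .
\]
It does not depend on the signs, it has norm at most $1$ for large $n$, and $W_1x=\bar y+\sigma_i\epsilon^2u_{n+1}e_i$.

\medskip\noindent{\em The output.} We have $\omega'\ge1/(4n)$ on $[b/2,3b/2]$, and $16n\epsilon^2\le b/2$ for large $n$. So there are numbers $w_k$ with $|w_k|\le16n\epsilon^2$ and
\[
\omega(b+w_k)=\omega(b)-\sigma_i\epsilon^2u_{k-1}.
\]
Let $w=\sum_kw_ke_{q_k}$ and $h^*=\sigma_iu+\bar h+w$. The vectors $u$ and $\bar h+w$ have disjoint supports. The choice of $w$ cancels the last sum in \eqref{wave}, which leaves
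\[
\varrho=\sigma_i\omega(u)+(\Gamma-S)w.
\]
The second term has no output part, because $w$ vanishes at $o$. Hence $\|\varrho'\|=O(n^{3/2}\epsilon^3)$ and $\|\varrho''\|=\|\omega(\beta)\|=O(2^{-n})$. By \eqref{residual},
\[
\|h^*-h\|^2=O(n^4\epsilon^2+\epsilon^{-6}4^{-n})=o(1).
\]
In particular $\|h\|=O(1)$. Since $L\epsilon^3\ge n^{1/4}$, inequality \eqref{contract} gives $\|h^L-h\|\le e^{-L\epsilon^3/2}\|h\|=o(1)$. Finally, $\beta^\top h^*=\sigma_i$. So $\sigma_i(2f(G_i)-1)=\tanh(1/2)+o(1)$, which exceeds $2/5$ for large $n$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{Expansive}}
\begin{proof}
We construct a scalar map, show that one real number can prescribe many of its outputs, and then realize the map in a network. All implied constants depend only on $\tau$.

\medskip\noindent{\em The map.} Let $\nu=(1+\tau)/2>1$ and $\pi(s)=\nu\tanh s$. Denote the positive fixed point of $\pi$ by $4a$. The iterates of $\pi$ are odd and increasing, are concave on $[0,\infty)$, and converge to $4a$ at each $s>0$. Put $\vartheta(s)=\tanh(\frac14\tanh s)$, $\mu=2/(1+\vartheta(2a)^2)$ and
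\[
q(s)=\frac14\Big(\tanh\big(\tfrac12\tanh s\big)-\mu\vartheta(s)\Big)=\frac{\vartheta(s)}4\Big(\frac2{1+\vartheta(s)^2}-\mu\Big).
\]
Then $q'(0)=(2-\mu)/16>0$, $q(3a)<0$, and $0<q(s)\le q'(0)s$ on $(0,2a)$. Also $q(s)\ge c_0s$ on $[0,a]$ for some $c_0>0$. Let $T=\pi^{\circ k_0}\circ q$ and $\lambda=T'(0)=\nu^{k_0}q'(0)$. We fix $k_0$ so large that
\begin{equation}\label{map}
T(s)\ge3s\ \text{ on }[0,a],\qquad T(3a)\le-3a,\qquad|T(s)|\le\lambda|s|\ \text{ on }\mathbb{R}.
\end{equation}
The first property holds by concavity once $\pi^{\circ k_0}(c_0a)\ge3a$. The second holds because $T(3a)\to-4a$. The third always holds for $|s|\le2a$, and it holds elsewhere once $2a\lambda\ge\nu$. The map $T$ is odd and has bounded first and second derivatives. Let $\lambda_1\ge\lambda\ge3$ be its Lipschitz constant, and define $c\le1/8$ by $\lambda_1^c=\lambda^{1/8}$.

\medskip\noindent{\em The code.} Define $Q_0(u)=0$ and $Q_{j+1}(u)=T(Q_j(u))+u$. Let $N$ be sufficiently large and $n=\lfloor cN\rfloor$. We claim that every $\sigma\in\{\pm1\}^n$ has a code $v=O(1)$ such that, for $1\le k\le n$,
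\begin{equation}\label{code}
|\lambda^{N-k}u-v|\le\lambda^{-N/4}\quad\Longrightarrow\quad\sigma_kQ_N(u)\ge a/2.
\end{equation}
By \eqref{map}, the images of $[a,3a]$ and of $[-3a,-a]$ under $T$ both contain $[-3a,3a]$. The image of $(0,a]$ contains $(0,3a]$. Taking successive preimages, we obtain $(s_j)_{j\le n}$ with $T(s_{j-1})=s_j$ and
\[
\sigma_ks_k\in[a,3a]\ \ (1\le k\le n),\qquad s_0\in[a,3a],\qquad 0<s_{-t}\le3^{1-t}a\ \ (t\ge1).
\]
On $(0,a]$ we have $\log(T(s)/(\lambda s))=O(s)$. So the increments of $\log(\lambda^ts_{-t})$ are summable, and $\lambda^ts_{-t}$ is $O(1)$ and has a limit $v_0$. Summing the increments again, now with $s_{-t}=O(\lambda^{-t})$, gives $\lambda^ts_{-t}=v_0+O(\lambda^{-t})$. We take $v=(\lambda-1)v_0$.

Suppose $u$ satisfies the hypothesis of \eqref{code}. Put $t=N-k\ge7N/8$, $u'=u/(\lambda-1)$, and
\[
\delta_j=Q_j(u)+u'-s_{j-t}\qquad(0\le j\le t).
\]
Then $u=O(\lambda^{-t})$ and $\lambda^t\delta_0=O(\lambda^{-N/4})$. By the last property in \eqref{map}, $Q_j(u)=O(\lambda^{j-t})$. The same estimate holds for $s_{j-t}$. Since $u+u'=\lambda u'$, the mean value theorem gives
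\[
\delta_{j+1}=\big(\lambda+O(\lambda^{j-t})\big)(\delta_j-u')+\lambda u'=\lambda\big(1+O(\lambda^{j-t})\big)\delta_j+O(\lambda^{j-2t}).
\]
Products of the factors $1+O(\lambda^{j-t})$ over $j<t$ are bounded. Hence $\delta_t=O(\lambda^t|\delta_0|+t\lambda^{-t})=O(\lambda^{-N/4})$, and so $Q_t(u)-s_0=O(\lambda^{-N/4})$. After $k$ more steps,
\[
|Q_N(u)-s_k|\le\lambda_1^k\big(|Q_t(u)-s_0|+k|u|\big)=O(\lambda^{-N/8}).
\]
This is at most $a/2$ for large $N$, which proves \eqref{code}.

\medskip\noindent{\em The network.} Let $N=\lceil(L-2)/(k_0+2)\rceil$ and $w=\lfloor r/5\rfloor$. If $C_\tau$ is large, then $r$ and $N$ are large and $r\le\lambda^{N/4}$. Use four blocks $X,Y,Y',Y''$ of $w$ coordinates each, and $k_0+3$ loop coordinates $o,b_1,b_2,p_1,\dots,p_{k_0}$. The cliques are indexed by triples $(i,j,k)$ with $1\le i,j\le w$ and $1\le k\le n$. Define $\theta_k>0$ by $\tanh^2\theta_k=\lambda^{k-n}/4$. The feature vector of clique $(i,j,k)$ equals $\frac12e_j$ on $X$, equals $\theta_ke_i$ on both $Y$ and $Y''$, and is zero elsewhere. Its norm is less than $1$, because $\theta_k<0.55$.

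Given signs $\sigma_{ijk}$, let $v_{ij}$ be the code of $(\sigma_{ijk})_k$, and put $U_{ij}=4r\lambda^{n-N}v_{ij}$. Take $W_1=I$ and $\beta=e_o$. The nonzero weights of $W$ are as follows.
\begin{itemize}
\item From $o$ to $b_1$ and $b_2$: $\frac12$ and $\frac14$. From $b_1$ and $b_2$ to $p_1$: $\frac14$ and $-\frac\mu4$. Along $p_1\to\dots\to p_{k_0}\to o$: $\nu$.
\item From $X$ to each of $Y$ and $Y'$: the matrix $U/\tanh\frac12$.
\item To $o$ from every coordinate of $Y$, $Y'$ and $Y''$: $-1/r$, $1/r$ and $1/r$, respectively.
\end{itemize}
The first group consists of blocks that occupy disjoint rows and disjoint columns, so it has norm $\nu$. The second has norm $O(r^2\lambda^{n-N})=O(\lambda^{-3N/8})$. The third has norm at most $r^{-1/2}$. Thus $\|W\|\le\tau$ if $C_\tau$ is large.

At layer $1$, the blocks $Y$ and $Y''$ agree and $Y'$ is zero, so together they send $0$ to $o$. From layer $2$ on, the three blocks hold $\tanh(Ue_j+\theta_ke_i)$, $\tanh(Ue_j)$ and $\tanh(\theta_ke_i)$. All coordinates except the $i$th cancel, so they send
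\[
u=\frac{\tanh U_{ij}+\tanh\theta_k-\tanh(U_{ij}+\theta_k)}r=\frac{U_{ij}\tanh^2\theta_k+O(U_{ij}^2)}r=\lambda^{k-N}v_{ij}+O(r\lambda^{2n-2N}).
\]
Therefore $|\lambda^{N-k}u-v_{ij}|=O(\lambda^{-N/2})$, and the hypothesis of \eqref{code} holds for large $N$.

Let $z^\ell$ be the argument of tanh at coordinate $o$ in layer $\ell$. One turn of the loop takes $k_0+2$ layers and applies $T$. So $z^\ell=T(z^{\ell-k_0-2})+u$ for $\ell\ge3$, with $z^\ell=0$ for $\ell\le2$. It follows that $z^L=Q_N(u)$. By \eqref{code} and \eqref{clique}, all $w^2n\ge c_\tau r^2L$ signs are realized with margin $\gamma_\tau=\tanh(\frac12\tanh\frac a2)$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{Secant}}
\begin{proof}
For $\chi\in\{\phi,g,\rho\}$ and vectors $s,t$, let $D_\chi$ be diagonal with entries $(\chi(s_j)-\chi(t_j))/(C_\chi(s_j-t_j))$. Where $s_j=t_j$, use the entry $a_\chi$. Then
\[
\chi(s)-\chi(t)=C_\chi D_\chi(s-t),\qquad\|D_\chi\|\le1,\qquad\|D_\chi-a_\chi I\|_F\le\kappa_\chi(\|s\|+\|t\|).
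\]
In the definition of $\Phi$, the arguments of $\phi$, $g$ and $\rho$ have norms at most $B_1B_xH$, $C_\phi B_1B_xH$ and $dC_gC_\phi B_1B_xH$. Let $D_u$ be the product of the three corresponding matrices. All factors, and all $a_\chi$, have norm at most $1$. Replacing the factors one at a time therefore gives $\|D_u-\alpha I\|_F\le\sum_\chi\|D_\chi-a_\chi I\|_F\le2\kappa H$. For $\varphi$, only the factor of $\phi$ is needed. The bounds on differences of remainders follow from $\|Ey\|\le\|E\|_F\|y\|_\infty$ for diagonal $E$. The bounds on their norms follow from the Lipschitz constants of $\Phi$ and $\varphi$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{Cover}}
\begin{proof}
We give each network a short description from which its scores can be recovered to within $\epsilon$. Put
\[
\eta=\frac\epsilon{8(1+\kappa)M^2},\qquad\zeta=8\kappa M\eta\le1,\qquad R^2=32M^3,
\]
so that $K=\lceil3MsR^2/\eta^2\rceil$. For a network in $\Fs_s$, form the $r\times2rL$ matrix and the vector
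\[
\Theta=\Big[\,\tau^{k/2}W_2^k\,[W_1\ \ W_2]\,\Big]_{k=0}^{L-1},\qquad\theta=(a_\phi\Theta^\top\beta,\ \beta).
\]
They satisfy $\|\Theta\|_F^2\le Ms$ and $\|\theta\|^2\le2Ms$. For a permutation matrix $P$, passing to $(PW_1,PW_2P^\top,P\beta)$ preserves the class and all scores, and it permutes the row norms of $\Theta$. So we may assume that these row norms are non-increasing.

\medskip\noindent{\em Estimated states.} Let $\hat\Theta$ be any matrix of the same shape as $\Theta$. Working up from the leaves, define
\[
\xi_v=\Big(\tau^{-k/2}\Big(\frac{\alpha\tau}d\Big)^k\sum_{w\in V_k(v)}\big(x_w,\Psi_w(\hat z)\big)\Big)_{k=0}^{L-1},\qquad\hat z_v=\mathrm{soft}(\hat\Theta\xi_v).
\]
Here $V_k(v)$ is the set of descendants at distance $k$ from $v$, with $V_0(v)=\{v\}$. The map $\mathrm{soft}(y)=\mathrm{sign}(y)\max\{|y|-\eta,0\}$ acts coordinatewise. These vectors depend on the trees and on $\hat\Theta$, but not on the network.

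For the analysis, put $\tilde z_v=\Theta\xi_v$. Separating the term $k=0$ gives
\begin{equation}\label{pseudo}
\tilde z_v=W_1x_v+W_2\Big(\Psi_v(\hat z)+\frac{\alpha\tau}d\sum_{u\in V_1(v)}\tilde z_u\Big)=W_1x_v+W_2\Phi_v(\tilde z)+W_2\big(\Psi_v(\hat z)-\Psi_v(\tilde z)\big).
\end{equation}
Call $v$ {\em good} if $\|(\hat\Theta-\Theta)\xi_v\|_\infty\le\eta$. At a good node, $\|\hat z_v\|\le\|\tilde z_v\|$ and $\|\hat z_v-\tilde z_v\|_\infty\le2\eta$.

We claim that if $v$ has level $\ell$ and all its proper descendants are good, then
\begin{equation}\label{good}
\|\tilde z_v-z_v\|\le\zeta(M_\ell-1),\qquad\|\Psi_v(\hat z)\|\le4(M_\ell-1).
\end{equation}
At a leaf, both left sides vanish. Otherwise, the induction hypothesis and \eqref{size} give $\|\hat z_u\|\le\|\tilde z_u\|\le2M_{\ell-1}$ for each child $u$. Lemma~\ref{Secant} then yields the second inequality, and also $\|\Psi_v(\hat z)-\Psi_v(\tilde z)\|\le2\tau\kappa\cdot2M\cdot2\eta=\tau\zeta$. Subtracting \eqref{state} from \eqref{pseudo}, we get
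\[
\|\tilde z_v-z_v\|\le\tau\zeta(M_{\ell-1}-1)+\tau\zeta=\zeta(M_\ell-1).
\]
This proves the claim. For such a node $v$, the claim applies to all its descendants too. So the $k$th block of $\xi_v$ has norm at most $4M\tau^{k/2}$, and $\|\xi_v\|^2\le16M^3$.

Suppose that all nodes of a tree $t$ with root $o$ are good, and put $\xi^t=(\xi_o,\Psi^0(\hat z_o))$. Then $\|\xi^t\|^2\le16M^3+16M^2\le R^2$, and
\[
\theta^\top\xi^t=\beta^\top\varphi(\tilde z_o)+\beta^\top\big(\Psi^0(\hat z_o)-\Psi^0(\tilde z_o)\big).
\]
By \eqref{good} and Lemma~\ref{Secant},
\begin{equation}\label{output}
|\theta^\top\xi^t-F(t)|\le\zeta(M-1)+\zeta=\zeta M.
\end{equation}

\noindent{\em The perceptron.} Start from $\hat\Theta=0$ and $\hat\theta=0$. Repeat the following, recomputing all estimates after each update.
\begin{enumerate}
\item If some node is not good, choose such a node $v$ whose proper descendants are all good. Choose a row $j$ with $|(\Theta_j-\hat\Theta_j)\xi_v|>\eta$. Add $\pm\eta R^{-2}\xi_v^\top$ to $\hat\Theta_j$, with the sign of $(\Theta_j-\hat\Theta_j)\xi_v$.
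\item Otherwise, if some tree has $|(\theta-\hat\theta)^\top\xi^t|>\eta$, add $\pm\eta R^{-2}\xi^t$ to $\hat\theta$, with the sign of $(\theta-\hat\theta)^\top\xi^t$.
\item Otherwise, stop.
\end{enumerate}
The vector $\xi_v$ or $\xi^t$ used in an update has norm at most $R$. So each update lowers $\|\Theta-\hat\Theta\|_F^2+\|\theta-\hat\theta\|^2$ by at least $2\eta^2/R^2-\eta^2/R^2=\eta^2/R^2$. The initial value is at most $3Ms$, so there are at most $K$ updates. At termination, \eqref{output} gives
\[
|\hat\theta^\top\xi^t-F(t)|\le\eta+\zeta M\le\epsilon\qquad\text{for every tree }t.
\]

\noindent{\em Counting.} A row with index $j>K$ has $\|\Theta_j\|^2\le Ms/K\le\eta^2/R^2$. It cannot be chosen while $\hat\Theta_j=0$, so it is never chosen. An update is therefore specified by a sign, a node, and an index in $\{0,1,\dots,K\}$, where the index $0$ at a root stands for step 2. The list of updates determines $\hat\Theta$, $\hat\theta$ and all $\xi^t$ at every stage, with no further access to the network. There are at most $(1+2n(K+1))^K\le(5nK)^K$ such lists.
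\end{proof}

\noindent\textbf{Proof of Lemma \ref{Rank}}
\begin{proof}
Put $c=2\kappa M$. For a positive semidefinite matrix $P$, define $\mathcal K(P)=(1+c)(P+c\diag P)$, where $\diag P$ is the diagonal part of $P$. Then $\tr\mathcal K(P)=(1+c)^2\tr P$.

Suppose that $bb^\top\preceq P$, and that $D=aI+E$ with $|a|\le1$, $E$ diagonal and $\|E\|_F\le c$. For every $y$, Cauchy-Schwarz and $b_j^2\le P_{jj}$ give
\[
|y^\top Db|\le|y^\top b|+c\Big(\sum_jy_j^2b_j^2\Big)^{1/2}\le\sqrt{y^\top Py}+c\sqrt{y^\top(\diag P)y}\le\sqrt{y^\top\mathcal K(P)y}.
\]
In other words,
\begin{equation}\label{ellipsoid}
(Db)(Db)^\top\preceq\mathcal K(P).
\end{equation}

Define $P_0=\mathcal K(\beta\beta^\top)$ and $P_{k+1}=\mathcal K(W_2^\top P_kW_2)$, so that $\tr P_k\le(1+c)^{2k+2}$. Put $\vartheta=\gamma/(4AM^2)$. Let $\Pi$ project onto the span of the eigenvectors of $\sum_{k<J}P_k$ whose eigenvalues exceed $\vartheta^2$. It depends only on the weights, and its rank is at most $J(1+c)^{2J}/\vartheta^2\le r_\gamma$.

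Fix a tree $t$. Let $z'$ and $F'$ be the states and the score under $(\Pi W_1,\Pi W_2,\beta)$. Put $y_v=W_1x_v+W_2\Phi_v(z')$, so that $z_v'=\Pi y_v$. By \eqref{size}, the vectors $z_v$, $z_v'$ and $y_v$ have norm at most $M$. Lemma~\ref{Secant} with $H=M$ gives
\[
z_v-z_v'=(I-\Pi)y_v+\frac\tau dW_2\sum_{u\text{ child of }v}D_u(z_u-z_u'),\qquad F(t)-F'(t)=\beta^\top D(z_o-z_o').
\]
Set $b_o=D\beta$, and $b_u=D_uW_2^\top b_v$ for each child $u$ of $v$. Unrolling the recursion, we find
\[
F(t)-F'(t)=\sum_{k=0}^{L-1}\Big(\frac\tau d\Big)^k\sum_{v\text{ of depth }k}b_v^\top(I-\Pi)y_v.
\]
Every $b_v$ has norm at most $1$. By \eqref{ellipsoid} and induction, $b_vb_v^\top\preceq P_k$ at depth $k$. So $\|(I-\Pi)b_v\|\le\vartheta$ when $k<J$. There are at most $d^k$ nodes of depth $k$. By the definition of $J$,
\[
|F(t)-F'(t)|\le M^2\vartheta+M\sum_{J\le k<L}\tau^k\le\frac\gamma{2A}.\qedhere
\]
\end{proof}

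\noindent\textbf{Proof of Proposition \ref{Main}}
\begin{proof}
{\bf (a)} Change each of $W_1,W_2,\beta$ by at most $\vartheta$ in norm, staying in the class. Let $\Delta_\ell$ be the largest change of a state at level $\ell$. By \eqref{state} and \eqref{size}, $\Delta_\ell\le\vartheta M+\tau\Delta_{\ell-1}$, with $\Delta_0=0$. Thus $\Delta_L\le\vartheta M^2$, and every score changes by at most $2\vartheta M^2$. By \eqref{average}, the ramp loss on any graph changes by at most $AM^2\vartheta/\gamma$.

The parameters form the unit ball of a norm on a space of dimension at most $3r^2$. This ball has a $\vartheta$-net of size at most $(1+2/\vartheta)^{3r^2}$. Hence, for $\Js_\gamma$ and $\epsilon\le1$,
\[
\log\mathcal N(\epsilon)\le3r^2\log\Big(1+\frac{2AM^2}{\gamma\epsilon}\Big)\le3r^2\Big(\log\Big(1+\frac{2AM^2}\gamma\Big)+\log\frac1\epsilon\Big).
\]
Apply Lemma~\ref{Std}(iii) with $H=1$ and $\epsilon_0=0$.

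\medskip\noindent{\bf (b)} We first show that, on any $m$ trees, the scores of $\Fs_s$ satisfy
\begin{equation}\label{score}
\Rad(\{F\})\le\frac{C\Lambda}A\sqrt{\frac sm}.
\end{equation}
Since $|F|\le M$, we may assume that $(1+\kappa)^2M^6s\le m$.

Let $L'=\min\{L,\lceil2M\log(em)\rceil\}$, and delete all nodes of depth at least $L'$. This does nothing if $L'=L$. If $L'<L$, then $L>2M$, which forces $\tau<1$. From $L\tau^L\le M$ we get $\tau^L\le\frac12$, and so $1-\tau=(1-\tau^L)/M\ge1/(2M)$. The deletion amounts to replacing the states of depth $L'$ by $0$. It therefore changes each score by at most $\tau^{L'}M\le M/m$.

The remaining trees have $n\le m(2d)^{L'}$ nodes. For $\epsilon\ge M/\sqrt m$, the number $K$ in Lemma~\ref{Cover} is at most $Cm^2$. Hence $\log(5nK)\le CM\log(2d)\log(em)$, and
\[
\log\mathcal N(\epsilon)\le\frac{C(1+\kappa)^2M^9s\log(2d)\log(em)}{\epsilon^2}\qquad(M/\sqrt m\le\epsilon\le M).
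\]
Lemma~\ref{Std}(iii) with $H=M$ and $\epsilon_0=M/\sqrt m$ gives \eqref{score}.

We return to graphs as in Proposition~6 of \citet{GJJ2020}. By \eqref{average}, $2f(G_j)-1$ is the expectation of $\tanh(AF(t)/2)$ over a random tree $t$ of $G_j$. Moving these expectations outside the supremum can only increase the Rademacher complexity. The factors $2y_j-1$ are absorbed by the random signs. So \eqref{score} and Lemma~\ref{Std}(ii) give
\begin{equation}\label{margins}
\Rad(\{p_f:f\in\Fs_s\})\le C\Lambda\sqrt{s/m}.
\end{equation}
The ramp is $(1/\gamma)$-Lipschitz and $\Fs=\Fs_{2r}$, so (b) follows.

\medskip\noindent{\bf (c)} Given $f\in\Fs$, let $f'$ be the projected network of Lemma~\ref{Rank}. Its two matrices have rank at most $r_\gamma$, so $f'\in\Fs_{2r_\gamma}$. By \eqref{average}, $|p_f-p_{f'}|\le\gamma/4$ on every labeled graph. Let $\ell$ equal $1$ up to $\gamma/4$, equal $0$ from $3\gamma/4$ on, and be linear in between. Then
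\[
\mathbf 1[p_f\le0]\le\ell(p_{f'})\le\mathbf 1[p_f<\gamma].
\]
Apply Lemma~\ref{Std}(i) to the class $\{\ell(p_{f'}):f'\in\Fs_{2r_\gamma}\}$. Since $\ell$ is $(2/\gamma)$-Lipschitz, \eqref{margins} bounds its Rademacher complexity by $C\Lambda\gamma^{-1}\sqrt{r_\gamma/m}$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{Three}}
\begin{proof}
If $\tau<1$, then $M$ and $r_\gamma$ are bounded in terms of $\tau$ and $\gamma$. Integrating Proposition~\ref{Main}(c) over $\delta$ gives the upper bound. For the lower bound, a single clique with $x=e_1$ is $\frac13$-shattered by $W_1=I$, $W_2=0$ and $\beta=\pm e_1$, so Lemma~\ref{Shatter} applies with $K=1$.

If $\tau=1$, then $M=L$. The upper bound follows from Proposition~\ref{Main}(b) and Lemma~\ref{Std}(i). The lower bound follows from Proposition~\ref{Critical} and Lemma~\ref{Shatter}.

If $\tau>1$, then $\log(2+M^2/\gamma)=O(L)$. Since $\Gap_m\le1$, the upper bound follows from Proposition~\ref{Main}(a) and Lemma~\ref{Std}(i). For large $r$ we have $(\log_2r)^7\ge C_\tau\log r$, so the lower bound follows from Proposition~\ref{Expansive} and Lemma~\ref{Shatter}.
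\end{proof}

\end{document}
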